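# What the mean of the data does to online learning: a trapping transition in the hidden manifold model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable models of online learning usually have centred inputs, whereas pixel intensities and the outputs of many generators do not. We ask what changes when the inputs of the hidden manifold model have a non-zero mean. Each hidden unit then acquires a bias that jumps by an amount of order one at every update, and for ReLU units this turns stochastic gradient descent into a trap model. For one unit in input dimension $N$, we prove averaged equations of motion and find how many samples are needed to correlate with the teacher. With noiseless labels there is a sharp transition in the learning rate, from order $N$ to a power of $N$ with a continuously varying exponent. With any amount of Gaussian label noise, and for arbitrarily small fixed learning rates, the number is $\exp[(\kappa+o(1))\log^2N]$ with an explicit $\kappa$. The lower bounds hold for any fixed number of hidden units. The proofs rest on a strong form of Gaussian equivalence that holds for deterministic feature matrices and survives conditioning on rare events.

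## I. Introduction

The pixels of an image are non-negative, and so are the outputs of a generator that ends in a logistic or softplus layer. In dimension $N$, the mean of such data has norm of order $\sqrt N$. The classical theory of online learning [2,3] has no such term. Its order parameters change by $O(1/N)$ per sample, follow deterministic equations, and reach macroscopic values after order $N$ samples.

Goldt, Mézard, Krzakala and Zdeborová [1] extended this theory to structured data. In their *hidden manifold model* (HMM), a latent Gaussian vector is mapped linearly to $\mathbb R^N$ and then folded by a function $f$. They formulated a Gaussian Equivalence Property (GEP) for general $f$, but derived equations of motion only when $a=\mathbb E f(u)$ vanishes, with $u$ standard normal. They expected $a\ne0$ to require a longer version of the same calculation.

Does the mean really leave the picture intact? We show that it does not. It destroys the self-averaging of the generalisation error, and it can change the sample complexity from linear to super-polynomial.

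### A. Main results

Let $\eta$ be the learning rate in the scaling of [1], and put $\gamma=\eta a^2$. Let $p_+$ be the probability that a noiseless label is positive, so that $p_+=1/2$ for a ReLU teacher. A single ReLU unit reaches a small fixed overlap with its teacher after the following number of samples.

| Inputs | Labels | Number of samples |
|---|---|---|
| $a=0$ | noiseless or noisy | $\Theta(N)$ |
| $0<\gamma<p_+$ | noiseless | $\Theta(N)$ |
| $p_+\le\gamma\le1$ | noiseless | $N^{\gamma/p_++o(1)}$ |
| $0<\gamma\le1$ | noisy | $\exp[(\kappa+o(1))\log^2N]$ |

In Sec. III we state a strong GEP (Theorem 1) and the equations of motion (Theorem 2). These equations hold in every row of the table, provided that time is counted in *updates* and not in samples. In Sec. IV we convert updates to samples. Theorem 3 gives the lower bounds for any fixed width, and Theorem 4 shows that they are sharp for one unit.

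### B. Further related work

*Scaling limits of online learning.* Deterministic limits have been proved for Gaussian data [4–6]. The closest result for non-Gaussian data is that of Gheissari and Jagannath [7]. They treat mixtures of product measures whose means have bounded norm, with a three times differentiable loss. Like them, we show that the weights stay delocalised. Here the coordinates are dependent, the gradient is discontinuous, and the mean has norm of order $\sqrt N$. It is this last feature that changes the answer.

*Gaussian equivalence.* The central limit theorems of [8,9] have additive errors that are much larger than the probabilities of the events we must condition on. We use a martingale embedding, a method developed for central limit theorems by Eldan, Mikulincer and Zhai [10]. Deducing normality from a small Hessian goes back to Chatterjee [11].

*Uncentred inputs and dying units.* LeCun, Kanter and Solla [12] showed that a mean creates a large eigenvalue, which slows down gradient descent on quadratic losses. Douglas and Yu [13] related slow local convergence of a ReLU unit to its activation probability, for Gaussian inputs with a mean. Units can also be killed by their initial bias [14] or by label noise [15]. Dufort-Labbé et al. [16] explain their death by the fact that only active units feel the gradient noise. We are not aware of earlier work that finds the transition or the sample complexities above.

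*Trap models.* A transition caused by a diverging mean trapping time is the mechanism of Bouchaud's model of glasses [17]. Our noisy case also uses the logarithmic law for the deepest excursion of a random walk against its drift [18]. The averaging argument follows Kurtz [19].

### C. Learning setup

The student is a soft committee machine with a fixed number $K$ of ReLU units,
$$\phi(x)=\sum_{k=1}^K\max(0,\lambda^k),\qquad \lambda^k=\omega^k\cdot x,\qquad \omega^k=w^k/\sqrt N .$$
The initial weights $w_i^k$ are independent $\mathcal N(0,q_0)$ variables, with $q_0>0$ fixed. For each fresh sample $(x,y)$, stochastic gradient descent (SGD) performs the step
$$\omega^k\leftarrow\omega^k-\frac{\eta}{N}\,\Delta\,\mathbf 1_{\{\lambda^k>0\}}\,x,\qquad \Delta=\phi(x)-y. \tag{1}$$
A sample with $\lambda^k>0$ *activates* unit $k$ and causes an *update* of that unit. The generalisation error is $\epsilon_g=\frac12\mathbb E(\phi(x)-y)^2$.

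We write $L=\log N$, $\langle B\rangle=1+|B|$ and $B_-=\max(0,-B)$. The Euclidean norm is $|\cdot|$, and $\|X\|_q$ is the $L^q$ norm of a random variable. Positive constants $c,C$ do not depend on $N$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

## II. The hidden manifold model with uncentred inputs

Let $\mathbf c\sim\mathcal N(0,I_D)$ and $\zeta\sim\mathcal N(0,1)$ be independent. Given a feature matrix $F\in\mathbb R^{D\times N}$, put $A=F^\top/\sqrt D$ and
$$x=f(A\mathbf c),\qquad y=\tilde g(\nu)+\sigma\zeta,\qquad \nu=\theta\cdot\mathbf c .$$
We take $N\to\infty$ with $D/N\to\delta\in(0,\infty)$, under four assumptions.

1. The deterministic matrix $U=AA^\top$ has $U_{ii}=1$, $\max_{i\neq j}|U_{ij}|\to0$ and bounded operator norm. Its eigenvalue distribution converges to a law $p_U$. Hadamard matrices qualify, and so do Gaussian matrices with normalised rows, almost surely.
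2. The function $f$ is $C^2$, with $f'$ and $f''$ bounded. Both $a=\mathbb Ef(u)$ and $b=\mathbb Euf(u)$ are non-zero. We put $b_\perp^2=\operatorname{Var}f(u)-b^2$.
3. The teacher $\theta$ is drawn once, uniformly from the unit sphere. The function $\tilde g$ is non-negative, non-decreasing, Lipschitz and non-constant.
4. The learning rate satisfies $0<\gamma=\eta a^2\le1$.

Let $\tilde x=x-a\mathbf 1$ and $\Sigma=\mathbb E\tilde x\tilde x^\top$. The Gaussian Poincaré inequality gives $\|\Sigma\|\le C$. The local field of a unit splits as
$$\lambda=B+G,\qquad B=a\sum_i\omega_i,\qquad G=\omega\cdot\tilde x .$$
We call $B$ the *bias*. The usual order parameters are
$$Q=\mathbb EG^2=\omega^\top\Sigma\omega,\qquad R=\mathbb EG\nu=b\,\omega^\top A\theta .$$
At initialisation, $R\to0$ and $Q\to Q_0=q_0(b^2+b_\perp^2)$.

Summing (1) over the coordinates shows that an update changes the bias to
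$$B'=B-\eta a\bar x\,\Delta,\qquad \bar x=\frac1N\sum_ix_i . \tag{2}$$
Since $\bar x$ concentrates at $a$, the jump is close to $-\gamma\Delta$. It does not vanish in the thermodynamic limit.

## III. The solution of the model

### A. A strong Gaussian Equivalence Property

#### 1. Statement of the property

For $\xi=(Q,R)$ with $Q>R^2$, let $(Z,\nu)$ be a centred Gaussian pair with covariance
$$\mathsf C=\begin{pmatrix}Q&R\\R&1\end{pmatrix},$$
independent of $\zeta$. Put $p(B,Q)=\mathbb P(B+Z>0)$. We write $\mathbb E_{B,\xi}$ for the expectation in this Gaussian model, with $\lambda=B+Z$, *conditionally on $\lambda>0$*. Define
$$\binom{J_1}{J_2}=\mathbb E_{B,\xi}\Big[(\lambda-y)\,\mathsf C^{-1}\binom Z\nu\Big],\qquad J_3=\mathbb E_{B,\xi}(\lambda-y)^2 . \tag{3}$$
Integration by parts in $\nu$ gives $J_2=-\mathbb E_{B,\xi}\,\tilde g'(\nu)<0$.

Call a positive function *tame* if its logarithm is $L^5$-Lipschitz and bounded in absolute value by $L^5$.

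**Theorem 1 (Strong GEP).** *Fix $C_0,\chi>0$. Let $\theta$ be any unit vector and let $|\omega|\le C_0$.*

**(a)** *The sample can be coupled with a variable $Z$ so that $(Z,\nu)$ is Gaussian as above and*
$$\mathbb P(|G-Z|>t)\le Ce^{-ct/\|\omega\|_\infty}.$$

*Suppose from now on that $N$ is large, $Q-R^2\ge1/C_0$, $|B|\le L^2$ and $\|\omega\|_\infty\le\varepsilon\le N^{-\chi}$.*

**(b)** *We have $\mathbb P(\lambda>0)=(1+O(N^{-c}))\,p(B,Q)$. Every tame $\Xi$ satisfies*
$$\mathbb E[\Xi(\lambda,\nu,\zeta,e)\mid\lambda>0]=(1+O(N^{-c}))\,\mathbb E_{B,\xi'}\,\Xi(\lambda,\nu,\zeta,0).$$
*Here $\xi'$ is any point within $O(N^{-\chi/2})$ of $\xi$, and $e$ is any variable with $\mathbb P(|e|>N^{-1/4})\le e^{-L^6}$.*

**(c)** *If also $\|U\omega\|_\infty\le\varepsilon$ and $\|A\theta\|_\infty\le\varepsilon$, then*
$$\big|\mathbb E[(\lambda-y)\tilde x\mid\lambda>0]-J_1\Sigma\omega-J_2\,bA\theta\big|\le C\langle B\rangle^C\varepsilon\log(1/\varepsilon),$$
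*with $C$ independent of $\chi$.*

The proof is in Appendix A.

#### 2. Discussion

Part (b) has a relative error even when the unit is active with probability $e^{-c\log^4N}$. Part (c) controls the whole mean gradient in Euclidean norm. The discontinuity of the ReLU gradient costs only one logarithm there, which is little enough to keep the weights delocalised for order $N$ updates.

### B. The dynamics of stochastic gradient descent

#### 1. The fast variable

Take $K=1$. With $\xi$ frozen, Eq. (2) suggests the Markov kernel
$$\mathsf K_\xi\varphi(B)=\mathbb E_{B,\xi}\,\varphi\big(B-\gamma(\lambda-y)\big).$$
We show in Appendix B that it has a unique invariant law $\pi_\xi$ for every $\xi$ in
$$\mathcal D=\{(Q,R):R\ge0,\ Q>R^2\}.$$
The averages $\bar J_i(\xi)=\int J_i(B,\xi)\,\pi_\xi(dB)$ are locally Lipschitz on $\mathcal D$.

#### 2. Statement of the equations of motion

Following [1], we use densities over the spectrum. With $d(\rho)=b^2\rho+b_\perp^2$, set
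$$Q(s)=\int d(\rho)\,q(\rho,s)\,p_U(d\rho),\qquad R(s)=\int r(\rho,s)\,p_U(d\rho).$$
The equations are
$$\begin{aligned}
\partial_sr&=-\eta\Big(\bar J_1\,d(\rho)\,r+\bar J_2\,\frac{b^2\rho}{\delta}\Big),& r(\rho,0)&=0,\\
\partial_sq&=-2\eta\big(\bar J_1\,d(\rho)\,q+\bar J_2\,r\big)+\eta^2\bar J_3\,d(\rho),& q(\rho,0)&=q_0,
\end{aligned}\tag{4}$$
where the $\bar J_i$ are evaluated at $\xi(s)=(Q(s),R(s))$.

**Theorem 2 (Equations of motion).** *The system (4) has a unique maximal solution in $\mathcal D$, on an interval $[0,s_*)$ with $0<s_*\le\infty$. It satisfies $R'(0)>0$ and $R(s)>0$ for $s>0$.*

*Let $K=1$, and let $B_n,Q_n,R_n$ be the values after $n$ updates. For every $S<s_*$, in probability,*
$$\max_{n\le SN}|(Q_n,R_n)-\xi(n/N)|\to0,\qquad \frac1N\sum_{n<SN}\delta_{(n/N,\,B_n)}\Rightarrow ds\,\pi_{\xi(s)}(dB).$$

The proof is in Appendix C.

#### 3. Discussion

For $a=0$ the same proof applies with $B\equiv0$, with no Markov chain and no projection. Half of the samples then cause an update, so $sN$ updates take $(2s+o(1))N$ samples. This is the first row of the table.

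For $a\ne0$, order $N$ updates still produce a macroscopic overlap. It remains to find how long the student waits for them.

## IV. Analytical results

For noiseless labels, put $p_+=\mathbb P(\tilde g(\nu)>0)$. For $\sigma>0$, let $\tau_0$ be the unique positive solution of $\mathbb Ee^{-\tau_0y}=1$, and put
$$\kappa=\frac{\gamma^2}{2Q_0\tau_0^2}.$$

### A. Where the traps come from

We first give the heuristic picture. A unit at depth $h=-B\gg1$ is activated once in about $e^{E}$ samples, where $E=h^2/2Q$ acts as a trap energy. While $R\approx0$, the labels that it sees are typical.

Without noise, a positive label pushes the unit upwards. A zero label pushes it down and raises $E$ by $\gamma$ times an exponential variable. A run of zero labels therefore gains energy $E$ with probability about $e^{-p_+E/\gamma}$. This is Bouchaud's exponential density of traps, at reduced temperature $p_+/\gamma$. The mean trapping time diverges when $\gamma>p_+$.

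With noise, labels can be negative. The depth then performs a random walk with steps close to $-\gamma y$. Its deepest excursion in $N$ steps reaches $\gamma\log N/\tau_0$, where the energy is $\kappa\log^2N$.

### B. Networks of any fixed width freeze

Define
$$P^*_N=\begin{cases}N^{\gamma/p_+}&\text{if }\sigma=0\text{ and }\gamma>p_+,\\ e^{\kappa\log^2N}&\text{if }\sigma>0.\end{cases}$$

**Theorem 3 (Freezing).** *In either case, fix $K\ge1$ and $\epsilon\in(0,1)$. There is $c>0$ such that, w.h.p., throughout the first $(P_N^*)^{1-\epsilon}$ samples:*

- *each unit is updated at most $N^{1-c}$ times;*
- *each $\omega^k$ stays within distance $N^{-c}$ of its initial value;*
- *$\epsilon_g\ge\frac12\operatorname{Var}(y)-o(1)$.*

The network thus does no better than a constant predictor. The proof is in Appendix D.

### C. The exact sample complexity of one unit

Let $P(s)$ be the number of samples used by the first $\lfloor sN\rfloor$ updates.

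**Theorem 4 (Trapping transition).** *Let $K=1$ and $0<s<s_*$. The following limits hold in probability.*

**(i)** *If $\sigma=0$ and $\gamma<p_+$, then*
$$\frac{P(s)}N\to\int_0^s ds'\int\frac{\pi_{\xi(s')}(dB)}{p(B,Q(s'))}<\infty. \tag{5}$$
*If each sample is counted with a bounded continuous weight $\varphi(B)$, the same formula holds with $\varphi(B)$ inserted in the integrand.*

**(ii)** *If $\sigma=0$ and $p_+\le\gamma\le1$, then*
$$\frac{\log P(s)}{\log N}\to\frac{\gamma}{p_+}.$$
*If moreover $\gamma<1$ and $0<s_1<s$, then $(P(s)-P(s_1))/N$ converges to the integral in (5) taken over $[s_1,s]$, which is finite.*

**(iii)** *Let $\sigma>0$ and $\tau_\infty=2\tilde g(+\infty)/\sigma^2\in(\tau_0,\infty]$. If $\tau_\infty^2\min_{[0,s]}Q\ge\tau_0^2Q_0$, then*
$$\frac{\log P(s)}{\log^2N}\to\kappa .$$
*The condition holds for all small $s$. For an unbounded teacher such as the ReLU, it holds for all $s<s_*$.*

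The proof is in Appendix E. Since $R'(0)>0$, Theorems 2 and 4 give the table of Sec. I A.

For example, take a logistic folding function and a noiseless ReLU teacher. Then $a=p_+=1/2$. The sample complexity is linear for $\eta<2$ and equals $N^{\eta/2+o(1)}$ for $2\le\eta\le4$. Subtracting $1/2$ from every input makes it linear throughout this range.

### D. The generalisation error

By Theorem 1(a), the error of one unit is asymptotically $\frac12\mathbb E(\max(0,B+Z)-y)^2$. This depends on $B$, and $\pi_\xi$ has full support. So even in the linear phase (i), the error keeps fluctuations of order one as $N\to\infty$.

In the super-linear phases, only $O(N)$ of the first $P(s)$ samples find the unit above any fixed depth. At all but a vanishing fraction of times, the error is therefore close to $\frac12\mathbb Ey^2$, the error of a silent network. Part (ii) shows that without noise, and for $\gamma<1$, this plateau ends abruptly. Once the overlap is macroscopic, learning continues on the linear time scale.

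## V. Concluding perspectives

The mean of the inputs couples the slow order parameters to a fast Markov chain. The order parameters average over this chain, while the number of samples can be dominated by its rarest excursions. We leave three questions open.

*Several units.* Our upper bounds concern $K=1$. For $K\ge2$, the output of one unit acts as label noise on the others. This suggests that all but one may freeze even when $\gamma<p_+$, but we have not proved it.

*Other non-linearities.* The proofs need a smooth folding function and a fixed, positive second layer. They do not cover sign or ReLU folding, sigmoidal students, or $\gamma>1$.

*Ageing.* We have determined the trapping exponents. An arcsine law for two-time correlations would require the sub-leading corrections to the trap distribution.

## Appendix A: The strong Gaussian Equivalence Property

We use two standard inequalities for $q\ge2$. A function $X$ of a standard Gaussian vector satisfies [21]
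$$\|X-\mathbb EX\|_q\le C\sqrt q\,\big\||\nabla X|\big\|_q. \tag{A1}$$
A stochastic integral satisfies [22]
$$\Big\|\int H\cdot dW\Big\|_q\le C\sqrt q\,\Big\|\Big(\int|H|^2dt\Big)^{1/2}\Big\|_q. \tag{A2}$$

### 1. The coupling

Write $\mathbf c=W_1$ for a Brownian motion $W$ in $\mathbb R^D$. By Itô's formula, every Lipschitz function $\Gamma$ has the representation
$$\Gamma(W_1)=\mathbb E\Gamma+\int_0^1H^\Gamma_t\cdot dW_t,\qquad H_t^\Gamma=\mathbb E[\nabla\Gamma(W_1)\mid W_t].$$
For $\Gamma=G$, the integrand is
$$H_t=A^\top\big(\omega\odot f_t'(AW_t)\big),\qquad f_t(z)=\mathbb Ef(z+\sqrt{1-t}\,u),$$
where $\odot$ is the entrywise product. It is bounded, is $C\|\omega\|_\infty$-Lipschitz in $W_t$, and has mean $bA^\top\omega$. In particular $\mathbb E\,\theta\cdot H_t=R$.

Let $H_t^\perp$ be the component of $H_t$ orthogonal to $\theta$, and let $n_t=H_t^\perp/|H_t^\perp|$. If $H_t^\perp=0$, take a fixed unit vector orthogonal to $\theta$. Define
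$$m_t=(\mathbb E|H_t|^2-R^2)^{1/2},\qquad \hat H_t=R\theta+m_tn_t,\qquad Z_t=\int_0^t\hat H\cdot dW .$$
By Lévy's characterisation, $(\theta\cdot W,\int n\cdot dW)$ is a planar Brownian motion. Since $m_t$ is deterministic, $X_t=(Z_t,\theta\cdot W_t)$ is Gaussian, with increments independent of the past of $W$. The Itô isometry gives $\int_0^1m_t^2dt=Q-R^2$. Hence $X_1=(Z,\nu)$ has covariance $\mathsf C$.

Both $\theta\cdot H_t$ and $|H_t^\perp|$ are $C\|\omega\|_\infty$-Lipschitz, so
$$0\le m_t^2-(\mathbb E|H_t^\perp|)^2=\operatorname{Var}|H_t^\perp|+\operatorname{Var}(\theta\cdot H_t)\le C\|\omega\|_\infty^2 .$$
With (A1) this gives
$$\big\||H_t-\hat H_t|\big\|_q\le C\sqrt q\,\|\omega\|_\infty. \tag{A3}$$
By (A2), $\|G-Z\|_q\le Cq\|\omega\|_\infty$ for all $q\geq2$. This proves (a). $\square$

### 2. Conditioning on activation

Map $(Z,\nu)$ to a Gaussian pair $(Z',\nu')$ with parameters $\xi'$, by a matrix within $O(N^{-\chi/2})$ of the identity. There is $\iota=N^{-c}$ such that $|G-Z'|$, $|\nu-\nu'|$ and $|e|$ are all at most $\iota$, outside an event of probability $2e^{-L^6}$.

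This event contributes at most $2e^{L^5-L^6}$ to $\mathbb E[\Xi\mathbf 1_{\{\lambda>0\}}]$ and to its Gaussian counterpart. The latter is at least $e^{-L^5-CL^4}$, so the contribution is negligible.

Outside this event, the two values of $\Xi$ have ratio $1+O(\iota L^5)$. The two indicators agree unless $|B+Z'|\le\iota$.

To bound this strip, multiply the density of $Z'$ at $z$ by the Gaussian conditional expectation of $\Xi$ given $Z'=z$. The logarithm of the product is $CL^5$-Lipschitz on $|B+z|\le1$. Its integral over the strip is therefore at most $C\iota L^5$ times its integral over $0<B+z<L^{-5}$.

The two unconditioned expectations thus have ratio $1+O(N^{-c})$. Dividing by the case $\Xi=1$ proves (b). $\square$

Note that $p(B,Q)\ge e^{-C\langle B\rangle^2}$. In both models, any variable $Y$ with bounded sub-Gaussian norm therefore satisfies
$$\mathbb E\big[|Y|^q\mid\lambda>0\big]^{1/q}\le C_q\langle B\rangle. \tag{A4}$$
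In particular $|J_i|\le C\langle B\rangle^2$.

### 3. The mean gradient

*An integration by parts formula.* Let $\mathsf C_t=\operatorname{Cov}(X_1-X_t)$. Since $H_t$ is a martingale, $m_t$ is non-decreasing, and so $\mathsf C_t\succeq(1-t)\mathsf C$. The Gaussian vector $S_t=\mathsf C_t^{-1}(X_1-X_t)$ satisfies
$$\|\operatorname{Cov}S_t\|\le\frac C{1-t},\qquad \mathbb E[S_t\mid X_1]=\mathsf C^{-1}X_1. \tag{A5}$$
Let $\psi$ be measurable with polynomial growth. The martingale representation of $\psi(X_1)$ with respect to $X$ has integrand $\mathbb E[\psi(X_1)S_t\mid\mathcal F_t]$, where $\mathcal F_t$ is the filtration of $W$. The Itô isometry yields
$$\operatorname{Cov}(\psi(X_1),\Gamma)=\int_0^1\mathbb E\big[\psi(X_1)\,S_t\cdot\Lambda_t\big]dt,\qquad \Lambda_t=(\hat H_t\cdot H_t^\Gamma,\ \theta\cdot H_t^\Gamma). \tag{A6}$$

Fix a unit vector $v\in\mathbb R^N$. For $\Gamma=|v\cdot\tilde x|$, the vector $\Lambda_t$ is bounded. Since $\psi$ is arbitrary, (A5) and (A6) give
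$$\mathbb E\big[|v\cdot\tilde x|\,\big|\,Z,\nu\big]\le C(1+|Z|+|\nu|). \tag{A7}$$

*The Gaussian field.* Now take $\Gamma=v\cdot\tilde x$, and let $\bar\Lambda_t=\mathbb E(H_t\cdot H_t^\Gamma,\ \theta\cdot H_t^\Gamma)$. Then
$$\int_0^1\bar\Lambda_t\,dt=(v^\top\Sigma\omega,\ b\,v^\top A\theta).$$
The gradient of $H_t\cdot H_t^\Gamma$ with respect to $W_t$ is
$$A^\top(\omega\odot f_t''\odot AH_t^\Gamma)+A^\top(v\odot f_t''\odot AH_t).$$
The first term has norm at most $C\varepsilon$. By Minkowski's inequality, the norm of the second is bounded in $L^q$ by $C\max_i\|(AH_t)_i\|_q$. This is at most $C\sqrt q\,\varepsilon$, because $(AH_t)_i$ has mean $b(U\omega)_i$ and is $C\varepsilon$-Lipschitz. The gradient of $\theta\cdot H_t^\Gamma$ has norm at most $C\|A\theta\|_\infty$.

By (A1) and (A3), $\big\||\Lambda_t-\bar\Lambda_t|\big\|_q\le Cq\varepsilon$. Hence the remainder $Y=\int_0^1S_t\cdot(\Lambda_t-\bar\Lambda_t)\,dt$ satisfies $\|Y\|_q\le Cq^{3/2}\varepsilon$.

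Choose $\psi(z,\nu)=(B+z-\tilde g(\nu))\mathbf 1_{\{B+z>0\}}$. The label noise can be omitted because it is independent and centred. With $p=p(B,Q)$, Eq. (A6) becomes
$$\mathbb E[\psi(Z,\nu)\,v\cdot\tilde x]=p\,v\cdot(J_1\Sigma\omega+J_2\,bA\theta)+\mathbb E[\psi Y].$$
Hölder's inequality with $q=4+\log(1/p)\le C\langle B\rangle^2$ bounds the last term by
$$p^{1-2/q}\,\|B+Z-\tilde g(\nu)\|_q\,\|Y\|_q\le Cp\langle B\rangle^4\varepsilon .$$

*The true field.* Let $\iota=C'\langle B\rangle^2\varepsilon\log(1/\varepsilon)$. For $C'$ large, part (a) gives $\mathbb P(|G-Z|>\iota)\le(p\varepsilon)^2$. By Cauchy–Schwarz, this event contributes at most $Cp\varepsilon$ when we replace $Z$ by $G$. On its complement,
$$|\psi(G,\nu)-\psi(Z,\nu)|\le\iota\,\mathbf 1_{\{B+Z>-\iota\}}+\tilde g(\nu)\,\mathbf 1_{\{|B+Z|\le\iota\}}.$$
For large $N$ we have $\iota\langle B\rangle\le1$, so the density of $Z$ on the strip is at most $C\langle B\rangle p$. Multiplying by $|v\cdot\tilde x|$ and using (A7) gives an error of at most $C\iota\langle B\rangle^3p$.

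The same estimates give $\mathbb P(\lambda>0)=p\,(1+O(\iota\langle B\rangle))$. Dividing by this probability and taking the supremum over $v$ proves (c). $\square$

## Appendix B: The Markov chain of the bias

For $B=-h<0$, the Gaussian model conditioned on activation has
$$\nu=\frac RQ(h+\lambda)+\sqrt{1-R^2/Q}\;\nu_\perp,$$
where $\nu_\perp$ is standard normal and independent of $\lambda$. The variable
$$\mathcal E=\frac{2h\lambda+\lambda^2}{2Q} \tag{B1}$$
is stochastically dominated by a standard exponential variable $\mathcal E_*$, because $e^{z^2/2}\,\mathbb P(u>z)$ decreases in $z$. As $h\to\infty$, both $\mathcal E$ and $h\lambda/Q$ converge in law to $\mathcal E_*$. When $\sigma=0$ we set $\tau_0=\tau_\infty=\infty$.

**Lemma B.1.** *Let $\mathcal K\subset\mathcal D$ be compact. Each of the following functions satisfies $\mathsf K_\xi V\le(1-c)V+C$, uniformly over $\xi\in\mathcal K$.*

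*(a) $V(B)=e^{-\tau B/\gamma}+e^{\tau'B}$, where $0<\tau<\tau_0$ and $\tau'>0$ is small enough.*

*(b) $V(B)=e^{\tau B_-^2}$, where $\sigma=0$ and $0<2\tau\gamma Q<p_+$ on $\mathcal K$.*

*If $R>0$ on $\mathcal K$, one may replace $\tau_0$ by $\tau_\infty$ and $p_+$ by $1$.*

*Proof.* For $B\ge0$, the conditioning has probability at least $1/2$, and
$$B'=(1-\gamma)B-\gamma Z+\gamma y .$$
In case (a) this gives $\mathsf K_\xi V\le C+Ce^{\tau'(1-\gamma)B}$. In case (b) it gives $B'_-\le\gamma|Z|$, so $\mathsf K_\xi V\le C$ because $2\tau\gamma^2Q<1$. Both bounds suffice.

For $B=-h$ in a bounded negative interval, $\mathsf K_\xi V$ is bounded; in case (b) this follows from (B2) below. By compactness, it remains to show that $\limsup\mathsf K_\xi V/V<1$ along every sequence with $h\to\infty$ and $\xi\to(Q_*,R_*)$.

Realise the variables along the sequence with common $\nu_\perp$ and $\mathcal E_*$, independent of each other, and with $\mathcal E\le\mathcal E_*$. Then $\lambda\le Q\mathcal E_*/h\to0$. If $R_*=0$, then $\liminf\tilde g(\nu)\ge\tilde g(\nu_\perp)$, because $R\ge0$. If $R_*>0$, then $\tilde g(\nu)\to\tilde g(+\infty)$.

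In case (a), the first term of $V$ is multiplied on average by $\mathbb E_{B,\xi}\,e^{\tau(\lambda-y)}$. The upper limit of this factor is at most the unconditioned average $\mathbb Ee^{-\tau y}$, which is below $1$ for $\tau<\tau_0$. If $R_*>0$, the limit is $e^{-\tau\tilde g(+\infty)+\tau^2\sigma^2/2}$, which is below $1$ for $\tau<\tau_\infty$. The second term contributes at most $Ce^{C_1\tau'h}$, with $C_1$ independent of $\tau'$. This is $o(V)$ for small $\tau'$.

In case (b), $y\ge0$ and $\gamma\le1$ imply
$$V(B')/V(B)\le e^{\tau[(h+\gamma\lambda)^2-h^2]}\le e^{2\tau\gamma Q\mathcal E_*}. \tag{B2}$$
The ratio tends to zero on the event $\liminf y>0$. This includes $\{\tilde g(\nu_\perp)>0\}$, which has probability $p_+$ and is independent of $\mathcal E_*$. By the reverse Fatou lemma,
$$\limsup\frac{\mathsf K_\xi V}{V}\le\frac{1-p_+}{1-2\tau\gamma Q_*}<1 .$$
If $R_*>0$, the ratio tends to zero almost surely, and $2\tau\gamma Q<1$ suffices for domination. $\square$

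**Lemma B.2.** *For $\xi\in\mathcal D$, the kernel $\mathsf K_\xi$ has a unique invariant law $\pi_\xi$, and this law has full support. The functions $\bar J_i$ are locally Lipschitz.*

*Proof.* Take $\mathcal K$ compact and convex, and $V$ as in Lemma B.1(a). The triple $(\lambda,\nu,\zeta)$ has a positive continuous density on $\lambda>0$, and $\tilde g$ is positive somewhere. Hence $B'$ has a density bounded below on a fixed neighbourhood of $B$, uniformly for bounded $B$ and $\xi\in\mathcal K$. Every interval is therefore accessible. Moreover, on each sublevel set of $V$, some power of $\mathsf K_\xi$ dominates a fixed multiple of Lebesgue measure on $[0,1]$.

Harris' theorem [20] says that this minorisation and the drift inequality give a unique invariant law, with $\pi_\xi V\le C$ and
$$|\mathsf K_\xi^n\varphi-\pi_\xi\varphi|\le C(1-c)^nV\qquad\text{whenever }|\varphi|\le V.$$
The constants are uniform over $\mathcal K$. By Jensen's inequality, the same holds for $V^{1/2}$.

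The map $(\lambda,\nu,\zeta)\mapsto B'$ does not depend on $\xi$. The conditional log-density of the triple has $\xi$-derivative bounded by $C(1+B^2+\lambda^2+\nu^2)$. Cauchy–Schwarz and (A4) give
$$|(\mathsf K_{\xi'}-\mathsf K_\xi)\varphi|\le C|\xi'-\xi|\,V\quad\text{for }|\varphi|\le V^{1/2},\qquad |\nabla_\xi J_i|\le C\langle B\rangle^4 .$$
For such $\varphi$, the function $\hat\varphi=\sum_{n\ge0}(\mathsf K_\xi^n\varphi-\pi_\xi\varphi)$ is bounded by $CV^{1/2}$, and
$$\pi_{\xi'}\varphi-\pi_\xi\varphi=\pi_{\xi'}(\mathsf K_{\xi'}-\mathsf K_\xi)\hat\varphi=O(|\xi'-\xi|).$$
Apply this to a multiple of $J_i(\cdot,\xi)$. $\square$

## Appendix C: Derivation of the equations of motion

Extend $\bar J_i$ to negative $R$ by its value at $R=0$. By Lemma B.2, (4) is a locally Lipschitz equation for a pair of continuous functions of $\rho$. It therefore has a unique maximal solution. The equation for $r$ is linear in $r$, and its source is positive for $\rho>0$ because $\bar J_2<0$. This gives $R'(0)>0$ and $R(s)>0$.

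### 1. Stopping the dynamics

Fix $S<s_*$. Let $\mathcal K\subset\mathcal D$ be a compact relative neighbourhood of $\xi([0,S])$. Set
$$\Pi=I-\mathbf 1\mathbf 1^\top/N,\qquad \omega^\circ=\Pi\omega,\qquad \hat\Sigma=\Pi\Sigma\Pi,\qquad \beta=b\,\Pi A\theta .$$
Then $|\omega-\omega^\circ|=|B|/(|a|\sqrt N)$. Fix a constant $M\ge2\|\Sigma\|$ and define
$$\|z\|_*=\sup_{k\ge0}M^{-k}\max\big(\|\hat\Sigma^kz\|_\infty,\|U\hat\Sigma^kz\|_\infty\big),\qquad \|z\|_\beta=\sup_{k\ge0}M^{-k}|\beta^\top\hat\Sigma^kz| .$$
Both are at most $C|z|$, and applying $\hat\Sigma$ increases them by at most a factor $M$. By a union bound, w.h.p. the quantities $\|\omega_0^\circ\|_*$, $\|\omega_0^\circ\|_\beta$, $\|\beta\|_*$ and $\|A\theta\|_\infty$ are at most $N^{-0.45}$. We condition on such initial data. Since $B_0\sim\mathcal N(0,a^2q_0)$ is tight, we may also assume that it is bounded.

Put $\varepsilon_n=N^{-0.4}+\|\omega_n^\circ\|_*$ and $\xi_n=(Q_n,\max(R_n,0))$. Let $n_*$ be the first $n$ at which one of the following conditions fails, capped at $\lceil SN\rceil$:
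$$|B_n|\le L^2,\quad \varepsilon_n\le N^{-\chi},\quad R_n\ge-N^{-\chi/2},\quad \xi_n\in\mathcal K,\quad |\omega_n|^2\le1+\max_{s\le S}\int q\,dp_U . \tag{C1}$$
The small exponent $\chi$ is chosen below. Before $n_*$, Theorem 1 applies to the sample that causes the next update.

### 2. The bias stays small

Let $V$ be as in Lemma B.1 and put $\bar V=\min(V,e^{L^5})$. By (2), $B'=B-\gamma\Delta+e$ with $e=-\eta a(\bar x-a)\Delta$. This $e$ is admissible in Theorem 1(b), since $\bar x$ is a $C/\sqrt N$-Lipschitz function of $\mathbf c$. The function $\bar V(B')$ is tame. Hence, for $n<n_*$,
$$\mathbb E[\bar V(B_{n+1})\mid\text{past}]\le(1-c)\bar V(B_n)+C. \tag{C2}$$

Use the function of case (a). Iteration gives $\mathbb E[\bar V(B_n);\,n\le n_*]\le C$. So w.h.p. the first condition in (C1) holds up to and including $n_*$.

By Jensen's inequality, (C2) also holds for $\bar V^{1/2}$. Sum it over $n$. The martingale that appears has variance $O(N)$, so w.h.p.
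$$\frac1N\sum_{n<n_*}V(B_n)^{1/2}\le C, \tag{C3}$$
with $C$ independent of $\chi$. This bounds the time average of every power of $\langle B_n\rangle$.

### 3. The weights stay delocalised

Theorem 1(c) gives
$$\omega^\circ_{n+1}-\omega_n^\circ=-\frac\eta N\big(J_1\hat\Sigma\omega_n^\circ+J_2\beta+\mathrm{err}_n\big)+\mathcal M_{n+1}-\mathcal M_n. \tag{C4}$$
Here $J_i=J_i(B_n,Q_n,R_n)$, the process $\mathcal M$ is a martingale, and
$$|\mathrm{err}_n|\le C\langle B_n\rangle^C\varepsilon_n\log(1/\varepsilon_n).$$
For a fixed vector $v$, Eq. (A4) and Burkholder's inequality give
$$\Big\|\max_{n\le n_*}|v\cdot\mathcal M_n|\Big\|_q\le C_q|v|L^4N^{-1/2}.$$
Take $q$ large and sum the $q$-th powers over the test vectors that define $\|\cdot\|_*$ and $\|\cdot\|_\beta$. For each $k$ there are $2N+1$ of them, of length $O(2^{-k})$. So w.h.p. $\|\mathcal M_n\|_*$ and $\|\mathcal M_n\|_\beta$ stay below $N^{-0.45}$.

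With $C_j=C\langle B_j\rangle^C$, it follows that
$$\varepsilon_n\le2N^{-0.4}+\frac1N\sum_{j<n}C_j\,\varepsilon_j\log(1/\varepsilon_j),\qquad n\le n_* .$$
Let $z_n$ solve the corresponding equality. Then
$$\log(1/z_{n+1})\ge(1-C_n/N)\log(1/z_n).$$
By (C3), $z_n\le N^{-\chi_0}$ for some $\chi_0>0$ independent of $\chi$. Since $z\log(1/z)$ increases near zero, induction gives $\varepsilon_n\le z_n$. With $\chi=\chi_0/2$, the second condition in (C1) does not fail.

For the third condition, let $\hat\omega_n$ solve (C4) from $\hat\omega_0=0$, with the same coefficients $J_i$ but without the error and martingale terms. The matrices $I-\eta J_1\hat\Sigma/N$ commute and are positive definite, and $J_2<0$. Hence $\beta\cdot\hat\omega_n\ge0$. Gronwall's lemma and (C3) give $\|\omega_n^\circ-\hat\omega_n\|_\beta\le CLN^{-\chi}$. Thus $R_n\ge-CLN^{-\chi}$, and the third condition does not fail either.

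### 4. Averaging

Define
$$Q_n^{(k)}=\omega_n^{\circ\top}\hat\Sigma^k\omega_n^\circ,\qquad R_n^{(k)}=\beta^\top\hat\Sigma^k\omega_n^\circ .$$
Up to $o(1)$, the quantities $Q_n$, $R_n$ and $|\omega_n|^2$ equal $Q_n^{(1)}$, $R_n^{(0)}$ and $Q_n^{(0)}$.

The Hermite expansion of $f$ gives $|\Sigma_{ij}-b^2U_{ij}|\le b_\perp^2U_{ij}^2$ for $i\ne j$. Hence $\|\hat\Sigma-d(U)\|_F^2=o(N)$. Using concentration on the sphere for $\theta$, we obtain
$$\frac1N\operatorname{tr}\hat\Sigma^k\to t_k=\int d(\rho)^k\,p_U(d\rho),\qquad \beta^\top\hat\Sigma^k\beta\to\tilde t_k=\frac{b^2}\delta\int\rho\,d(\rho)^k\,p_U(d\rho).$$
The function $|\hat\Sigma^{k/2}\Pi\tilde x|$ is Lipschitz in $\mathbf c$. By (A4), its square divided by $N$ concentrates at $t_{k+1}$ even conditionally on activation. Theorem 1(b), applied to a truncation of $1+\Delta^2$, gives $\mathbb E[\Delta^2\mid\lambda>0]=J_3+o(1)$.

The conditional mean increments, multiplied by $N$, are therefore
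$$\begin{aligned}
R^{(k)}:&\quad-\eta\big(J_1R^{(k+1)}+J_2\tilde t_k\big),\\
Q^{(k)}:&\quad-2\eta\big(J_1Q^{(k+1)}+J_2R^{(k)}\big)+\eta^2J_3t_{k+1},
\end{aligned}\tag{C5}$$
up to errors whose time average vanishes. The martingale parts have variance $O(L^C/N)$. By (C3) and Cauchy–Schwarz, the accumulated drifts are uniformly $\frac12$-Hölder in $n/N$.

Consequently the stopped paths, the time $n_*/N$ and the measures $N^{-1}\sum_{n<n_*}\delta_{(n/N,B_n)}$ are jointly tight. Take a subsequential limit. Denote its order parameters by $\xi_\infty(s)$ and its measure by $ds\,m_s(dB)$.

For bounded Lipschitz $\varphi$, telescoping and Theorem 1(b) give
$$\frac1N\sum_{j<n\wedge n_*}(\mathsf K_{\xi_j}\varphi-\varphi)(B_j)\to0,$$
uniformly in $n$. So $m_s$ is invariant under $\mathsf K_{\xi_\infty(s)}$ for almost every $s$, and it equals $\pi_{\xi_\infty(s)}$.

The $J_i$ are uniformly integrable by (C3). The limit therefore solves the hierarchy (C5) with $\bar J_i$ in place of $J_i$, from the initial values $Q^{(k)}=q_0t_k$ and $R^{(k)}=0$.

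The moments $\int d^kq\,dp_U$ and $\int d^kr\,dp_U$ of (4) solve the same hierarchy. Both solutions are bounded by $CM^k$. Lemma B.2 and Gronwall's lemma in the norm $\sup_kM^{-k}(|Q^{(k)}|+|R^{(k)}|)$ show that they coincide. In particular, w.h.p. the last two conditions in (C1) do not fail. This proves Theorem 2. $\square$

## Appendix D: Proof of the freezing theorem

Fix a small $\alpha>0$ and put $T=(P_N^*)^{1-\epsilon}\le e^{CL^2}$. Call a sample *typical* if
$$|G^k|,\ |y|\le C_1L\ \text{ for all }k,\qquad |\bar x-a|\le N^{-1/3},\qquad |\tilde x|\le C_1\sqrt N .$$
Stop the process at time $T$, or earlier if one of the following occurs:

1. a sample is not typical;
2. some $|B^k|$ exceeds $L^2$;
3. some $\Pi\omega^k$ moves by more than $N^{-\alpha/3}$ from its initial value;
4. some unit completes $N^{1-\alpha}$ updates.

We show that w.h.p. none of them does. Before stopping, every unit has $Q=Q_0+o(1)$ and $\|\omega\|_\infty,|R|\le CN^{-\alpha/3}$. Theorem 1(b) therefore applies with $R$ replaced by $0$.

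### 1. A priori bounds

For $C_1$ large, Gaussian concentration and a union bound over $T$ samples exclude the first event.

All units have non-negative output. When unit $k$ is updated, we thus have
$$\Delta\ge\lambda^k-y. \tag{D1}$$
On a typical sample, $B^k$ can increase only if $B^k+G^k<y$, and then by at most $2y$. Hence $B^k\le CL$ for all $k$, and so $|\Delta|\le CL$. An update requires $B^k\ge-C_1L$, so also $B^k\ge-CL$. This excludes the second event.

A typical update moves $\Pi\omega^k$ by at most $CL/\sqrt N$. By (A4), its conditional mean has norm at most $CL^3/N$. By Doob's inequality, the displacement during $N^{1-\alpha}$ updates is w.h.p. at most
$$CL^3N^{-\alpha}+L^2N^{-\alpha/2}.$$
This excludes the third event.

### 2. Every unit finds a deep trap

Fix a unit and write $h=-B$. Define the target depth $H$ by
$$\frac{H^2}{2Q_0}=(1-\epsilon/2)\log P_N^* .$$

**Claim.** *For small $\alpha$, from any unstopped state, the probability of reaching depth $H$ within $L^2$ updates of this unit, or of being stopped before then, is at least $N^{-1+2\alpha}$.*

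By (2) and (D1), a typical update satisfies
$$h'\ge h+\gamma(\lambda-y)-N^{-1/4}. \tag{D2}$$

We use the following elementary fact. Suppose the conditional laws of successive variables are uniformly weakly close to a fixed law. Then any fixed number of them is jointly close to the product law, as one sees by testing against products of bounded Lipschitz functions. A strict lower bound on the probability of an open event for the product law is thus inherited. After stopping, or after a block below has failed, we continue the sequence with independent copies.

*Initial descent.* Fix a large constant $h_0$. If $B\ge-h_0$, the event $\{G>h_0,\ \gamma(G-y)>h_0+2\}$ has probability at least $c$ and implies activation. On it, $B'\le(1-\gamma)B-h_0-1$. Repeating it $O(\log L)$ times brings the unit to depth at least $h_0$. This has probability $N^{-o(1)}$.

*Noisy labels.* By Theorem 1(b), the conditional law of the label at an update converges uniformly to the law of $y$. The tilted probability law $e^{-\tau_0y}\,\mathbb P(dy)$ has a negative mean $-m$. Cramér's theorem gives, for independent labels,
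$$\frac1n\log\mathbb P(y_1+\dots+y_n<-mn)\to-\tau_0m .$$
Fix $n_0$ for which this probability exceeds $e^{-(1+\alpha)\tau_0mn_0}$. For large $N$, the same lower bound holds for each block of $n_0$ updates, given the past.

By (D2), a successful block increases $h$ by at least $\gamma mn_0-o(1)$. Here $H=\sqrt{1-\epsilon/2}\,\gamma L/\tau_0$. Concatenating $O(L)$ blocks, we reach $H$ with probability at least
$$N^{-(1+\alpha)\sqrt{1-\epsilon/2}-o(1)} .$$

*Noiseless labels.* Now $p_+<\gamma\le1$, so $y=0$ on a half-line $\{\nu<\nu_0\}$ of probability $1-p_+$. Put $E=h\lambda/Q_0$. For $h\ge h_0$, with $h_0$ and $N$ large, Theorem 1(b) and (B1) show that the conditional law of $(E,\nu)$ is as close as we wish to $\mathrm{Exp}(1)\otimes\mathcal N(0,1)$.

An update with $y=0$ increases $h$. By (D2), it increases $h^2/2Q_0$ by at least $\gamma E-o(1)$.

For independent copies, the sum of the $E_j$ before the first $\nu_j\ge\nu_0$ exceeds $t$ with probability $(1-p_+)e^{-p_+t}$. Choose $t$ and then $n_0$ so large that the open event
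$$\{\exists\,j\le n_0:\ \nu_1,\dots,\nu_j<\nu_0,\ \ E_1+\dots+E_j>t\}$$
has probability greater than $e^{-(1+\alpha)p_+t}$. End a successful block at the first such $j$. It increases $h^2/2Q_0$ by at least $\gamma t-o(1)$.

The target value is $(1-\epsilon/2)\gamma L/p_+$. Concatenating $O(L)$ blocks, we reach it with probability at least
$$N^{-(1+\alpha)(1-\epsilon/2)-o(1)} .$$
In both cases the claim follows for small $\alpha$.

### 3. Conclusion

Split the first $N^{1-\alpha}/2$ updates of the unit into attempts of length $L^2$. By the claim, the probability that all attempts are completed without reaching depth $H$ is at most $\exp(-cN^\alpha/L^2)$.

Once the unit is at depth $H$ or more, its activation probability is at most $(P_N^*)^{-1+\epsilon/2+o(1)}$. This is $o(1/T)$, so w.h.p. it is not updated again before time $T$. This excludes the fourth event and proves the first two assertions.

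Finally, Theorem 1(a) and the Lipschitz property of $\tilde g$ and of the ReLU give
$$|\operatorname{Cov}(\max(0,\lambda^k),y)|\le C(|R^k|+\|\omega^k\|_\infty)=o(1),$$
uniformly in the bias. Hence $2\epsilon_g\ge\operatorname{Var}(\phi-y)\ge\operatorname{Var}(y)-o(1)$. $\square$

## Appendix E: From updates to samples

Take $K=1$ and $s<S<s_*$. Add to (C1) the condition $|\xi_n-\xi(n/N)|\le\alpha$, for a small fixed $\alpha$. By Theorem 2, w.h.p. it does not fail.

Given the sequence of weights, the waiting times $T_n$ between updates are independent geometric variables. Their means are $1/p_n$, where $p_n=(1+o(1))\,p(B_n,Q_n)$. In particular,
$$\frac1{p_n}\le C(1+B_{n,-})\,e^{B_{n,-}^2/2Q_n}. \tag{E1}$$

Before $n_*$, the last $\lceil L^5\rceil$ values of $\xi_j$ lie in one of finitely many compact sets of diameter $O(\alpha)$, located near $\xi(n/N)$. Let $V$ be any function that Lemma B.1 allows on this set. Iterate (C2) over these steps, or from the start if $n\le L^5$. At the beginning of the window $V\le e^{CL^4}$, and this is erased by the factor $(1-c)^{L^5}$. Therefore
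$$\mathbb E[V(B_n);\,n<n_*]\le C. \tag{E2}$$

### 1. Noiseless labels

Fix $0<\ell<p_+/\gamma$. For small $\alpha$, on each of the compact sets we can choose $\tau$ with
$$\frac{\ell}{2\min Q}<\tau<\frac{p_+}{2\gamma\max Q}.$$
Equations (E1) and (E2) then give
$$\mathbb E[p_n^{-\ell};\,n<n_*]\le C,\qquad \mathbb E[T_n^\ell;\,n<n_*]\le C. \tag{E3}$$

If $\gamma<p_+$, take $\ell\in(1,2)$. The martingale $\sum_n\varphi(B_n)(T_n-1/p_n)$, stopped at $n_*$, has $\ell$-th moment $O(N)$ by Burkholder's inequality. It is therefore $o(N)$. By (E3), the variables $1/p_n$ are uniformly integrable. The convergence of the occupation measure in Theorem 2 now gives (i).

If $\gamma\ge p_+$, then $\ell<1$, and subadditivity gives
$$\mathbb E\Big(\sum_{n<n_*}T_n\Big)^\ell\le CN .$$
Thus $P(s)\le N^{1/\ell+o(1)}$ w.h.p. Let $\ell\uparrow p_+/\gamma$. The matching lower bound is Theorem 3 when $\gamma>p_+$, and $P(s)\ge\lfloor sN\rfloor$ when $\gamma=p_+$.

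For $n\ge s_1N$ and small $\alpha$, the compact sets have $R>0$. Then (E3) holds for every $\ell<1/\gamma$. If $\gamma<1$, the proof of (i) applies on $[s_1,s]$. This completes (ii).

### 2. Noisy labels

Fix $\tau<\tau_0$, $\tilde\tau<\tau_\infty$ and a small $s_1>0$. Apply (E2) with Lemma B.1(a), followed by a union bound. W.h.p.,
$$B_{n,-}\le(1+o(1))\frac{\gamma L}{\tau}\quad(n\le s_1N),\qquad B_{n,-}\le(1+o(1))\frac{\gamma L}{\tilde\tau}\quad(s_1N<n\le sN).$$
Markov's inequality gives $P(s)\le L\sum_{n<sN}1/p_n$ w.h.p. By (E1) and Theorem 2,
$$\frac{\log P(s)}{L^2}\le\frac{\gamma^2}2\max\Big\{\frac1{\tau^2\min_{[0,s_1]}Q},\ \frac1{\tilde\tau^2\min_{[0,s]}Q}\Big\}+o(1).$$
Let $s_1\downarrow0$, $\tau\uparrow\tau_0$ and $\tilde\tau\uparrow\tau_\infty$. Under the hypothesis of (iii), the bound tends to $\kappa$. Theorem 3 gives the matching lower bound. $\square$
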